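# Virtual Matches Can Compute: The Regularization Path of Bradley-Terry Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard regularizer for the Bradley-Terry model credits every team with $\lambda$ virtual wins over every other team. We ask in what ways the resulting ranking can depend on $\lambda$. For a round robin with at most one cancelled round, it does not depend on $\lambda$ at all. We show that with three cancelled rounds the dependence is computationally universal. For every arithmetic program $P$ there is such a round robin, of polynomial size, whose champion is decided by the sign of $P$ at a point within $1/n$ of $\lambda$, whenever $|P|\ge1$ there. Here $n$ is the number of teams.

In particular, one team can be champion for all even $\lambda$ and another for all odd $\lambda$, up to $\lambda=2^{\Omega(n)}$. This is nearly the worst possible, since no two teams can change order more than $2^{O(n\ln n)}$ times. Deciding whether some $\lambda$ makes a given team champion is NP-hard. For each fixed rational $\lambda$, including plain maximum likelihood, deciding which of two teams ranks higher is PosSLP-complete. All lower bounds hold even though the strengths of all teams agree up to a factor $1+O(1/n)$.

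**Keywords:** Bradley-Terry model, ranking, virtual matches, regularization path, PosSLP

## 1. Introduction

The Bradley-Terry model turns match results into a ranking. Each team $i\in[n]$ has a strength $\theta_i>0$ and beats team $j$ with probability $\theta_i/(\theta_i+\theta_j)$. A *season* records the number $w_{ij}$ of wins of $i$ over $j$, and has $T=\sum w_{ij}$ matches. For $\lambda\ge0$, let

$$\boldsymbol\theta(\lambda)=\arg\min_{\boldsymbol\theta}\sum_{i\ne j}(w_{ij}+\lambda)\ln\frac{\theta_i+\theta_j}{\theta_i}.\tag{1}$$

Teams are ranked by $\theta_i(\lambda)$. A team that is strictly stronger than all others is the *champion*.

Matsumoto, Hatano and Takimoto (2015) use (1) as an online predictor and tune the number $\lambda$ of virtual matches for regret. They also determine how far apart the fitted strengths can be, as measured by the radius $K=\max_{i,j}\theta_i/\theta_j$. Since virtual matches treat all teams alike, one might expect them to shrink $K$ while doing little to the ranking.

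They can change the ranking. Conner and Grant (2000) studied (1) as $\lambda\to0$, and Yan (2014) gave a season with four teams in which two of them change order between $\lambda=0.1$ and $\lambda=0.5$. Glickman (2026) discusses how to choose $\lambda$. We know of no earlier bound on how often the order can change, and of no result on the complexity of determining it.

This paper asks *how complicated the champion can be as a function of $\lambda$*. We show that it can carry out any efficient arithmetic computation, even in a single round robin whose last three rounds were cancelled.

More precisely, take any program that computes a polynomial $P$. Theorem 2 constructs such a season with two teams $A$ and $B$, and gives a continuous function $z$ with $|z(\lambda)-\lambda|\le1/n$. For all $\lambda\ge0$,

$$P(z(\lambda))\ge1\ \Rightarrow\ A\text{ is champion},\qquad P(z(\lambda))\le-1\ \Rightarrow\ B\text{ is champion}.$$

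Table 1 lists the consequences. We also determine the counterpart of the radius bound. The ratio of two strengths is at most singly exponential in $n$, but two unequal strengths can be doubly exponentially close.

| Season | Most order changes of two teams | Comparing two teams at a fixed $\lambda$ | Is a given team champion for some $\lambda$? |
|---|---|---|---|
| Full round robin (Zermelo, 1929) | $0$ | in P | in P |
| One round cancelled (Proposition 1) | $0$ | in P | in P |
| Three rounds cancelled (Section 4) | $\mathbf{2^{\Omega(n)}}$ | **PosSLP-complete** | **NP-hard** |
| Arbitrary (Sections 3 and 4) | $\mathbf{2^{O(n\ln n)}}$ | **PosSLP-complete** | **NP-hard** |

Table 1: Dependence of the Bradley-Terry ranking on the number of virtual matches.

The construction has very little freedom. Every $w_{ij}$ is $0$ or $1$, all teams play equally often, and their win totals differ by at most four. Moreover, every team interacts with nearly every other, so no part of the season can be isolated. We overcome this by pairing each team with a mirror image. The dense part of the season then acts on all teams through a single odd function, which we never need to know exactly.

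## 2. Preliminaries

### 2.1. The Likelihood Equations

All seasons in this paper satisfy the condition of Ford (1957).

**Assumption 1** *Every nonempty proper subset of the teams has a win against its complement.*

Put $x_i=\frac12\ln\theta_i$, normalized by $\sum_ix_i=0$. The *surplus* $b_i$ of team $i$ is its number of wins minus its number of losses. Under Assumption 1, the minimizer of (1) is the unique solution of

$$\sum_{j\ne i}(w_{ij}+w_{ji}+2\lambda)\tanh(x_i-x_j)=b_i\qquad(i\in[n]).\tag{2}$$

The Jacobian is the Laplacian of a connected weighted graph, so the solution is continuous in $\lambda\ge0$.

Let $n\ge4$ be even. An *$r$-short round robin* is a season in which the pairs in a graph $H$ do not play and all other pairs play once, where $H$ is a union of $r$ disjoint perfect matchings. For fixed $r$ and large $n$, the played matches can be arranged in rounds too, because regular graphs of even order $n$ and degree at least $6n/7$ split into perfect matchings (Chetwynd and Hilton, 1985).

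Given $\lambda$ and the solution $\boldsymbol x$, define

$$N=(1+2\lambda)n,\qquad m(u)=(1+2\lambda)\sum_{j=1}^n\tanh(u-x_j).$$

For a short round robin, (2) reads

$$m(x_i)-\sum_{j:\,ij\in H}\tanh(x_i-x_j)=b_i.\tag{3}$$

### 2.2. At Most One Cancelled Round

Since $m$ is increasing, a full round robin is ranked by surplus. One cancelled round only adds a tie-break.

**Proposition 1** *In a 1-short round robin, let $i'$ be the opponent that $i$ missed. For every $\lambda\ge0$, the teams are ranked lexicographically by $(b_i,-b_{i'})$.*

**Proof** All surpluses are even and $|\tanh|<1$. So $b_i>b_j$ implies $m(x_i)>m(x_j)$, and hence $x_i>x_j$.

Now let $b_i=b_j$, and put $\Phi(u,v)=m(u)-\tanh(u-v)$. This function increases strictly in $v$. It also increases strictly in $u$ when $v$ is one of the $x_k$. If $b_{i'}<b_{j'}$, then $x_{i'}<x_{j'}$, so

$$\Phi(x_j,x_{i'})<\Phi(x_j,x_{j'})=\Phi(x_i,x_{i'}).$$

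Thus $x_j<x_i$. If $b_{i'}=b_{j'}$, the permutation that exchanges $i$ with $j$ and $i'$ with $j'$ preserves (3), and uniqueness gives $x_i=x_j$. ■

### 2.3. Relationship with Arithmetic Computation

A *program* of length $L$ and width $W\ge3$ has registers $R_1,\dots,R_W$, which initially hold $z,\frac12,1,\dots,1$. It executes $L$ instructions $R_i\leftarrow R_j\circ R_l$ with $\circ\in\{+,-,\times\}$. It computes the polynomial $P(z)$ left in $R_1$.

PosSLP is the problem of deciding whether an integer, computed from $1$ by a given sequence of such instructions, is positive. Allender et al. (2009) showed that it captures polynomial time with unit-cost exact arithmetic and that it lies in the counting hierarchy. It is not known to be in NP; see Bürgisser and Jindal (2023) for evidence of its hardness. We call a problem *PosSLP-complete* if it is equivalent to PosSLP under polynomial-time many-one reductions.

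We borrow three ideas from this area.

- Circuits can be simulated inside convex problems through squaring, as Tarasov and Vyalyi (2008) did for semidefinite programs.
- A curved function can stand in for a square on doubly exponentially small inputs (see Miltzow and Schmiermann, 2021).
- Newton's method combined with a separation bound gives reductions to PosSLP (Allender et al., 2009; Etessami et al., 2012).

Our contribution is to realize such a simulation inside the dense, unweighted system (3), for all $\lambda$ at once and with $\lambda$ as its input.

## 3. Upper Bounds for Arbitrary Seasons

Teams $i$ and $j$ *change order $k$ times* if there are $\lambda_0<\dots<\lambda_k$ at which $\theta_i-\theta_j$ is nonzero and alternates in sign. A rational $\lambda=p/q$ reduces to $\lambda=0$ on replacing $w_{ij}$ by $qw_{ij}+p$, so we state parts (ii) and (iii) below for $\lambda=0$.

**Theorem 1** *For every season and all teams $i\ne j$, the following hold.*

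*(i) The two teams change order at most $n^{O(n)}$ times.*

*(ii) If $\theta_i(0)\ne\theta_j(0)$, then $|\theta_i(0)/\theta_j(0)-1|\ge T^{-n^{O(n)}}$.*

*(iii) Deciding whether $\theta_i(0)>\theta_j(0)$ reduces to PosSLP, even when the counts are given in binary.*

The proof uses standard tools and is in the Appendix.

## 4. Computing with Three Cancelled Rounds

We first rewrite a program as a layered circuit whose gates add and subtract squares. We then build, out of cancelled matches, a cell that evaluates one gate on very small inputs. The cell multiplies its result by an unknown gain, but the gain is the same throughout a layer and so does not affect comparisons. The cell also has two kinds of input, whose relative weight $\rho$ is close to $N$. This is how the circuit reads $\lambda$.

Throughout this section, $n$ is even and exceeds a large absolute constant. Hence so does $N\ge n$. All constants in $O(\cdot)$ are absolute, and in particular independent of $\lambda$.

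### 4.1. Nearly Level Seasons

The first lemma lets us choose the cancelled pairs and the surpluses independently.

**Lemma 1** *Let $H$ be a 3-regular graph on $[n]$, and let $b_i\in\{0,\pm2,\pm4\}$ sum to zero. One can find in polynomial time a season satisfying Assumption 1, with surpluses $b_i$, in which exactly the pairs outside $H$ play, once each. For every $\lambda\ge0$:*

*(i) $|x_i-x_j|\le9/N$ for all $i,j$, so all $x_i$ lie in $I=[-9/N,9/N]$;*

*(ii) $N-1\le m'\le N$ and $|m''|\le36$ on $I$;*

*(iii) $b_i>b_j$ implies $x_i>x_j$.*

**Proof** Write $b(S)=\sum_{i\in S}b_i$, and let $\partial S$ count the playing pairs with exactly one team in $S$. We need an orientation of the complement of $H$ with the integer out-degrees $(n-4+b_i)/2$. By Hakimi (1965), one exists if $|b(S)|\le\partial S$ for all $S$, and a maximum flow computation finds it.

For $0<|S|\le n/2$, we have $\partial S\ge|S|(n/2-3)>4|S|\ge|b(S)|$. Larger proper subsets follow by taking complements. Since $b(S)$ is the net number of wins of $S$ against its complement, the strict inequality also gives Assumption 1.

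Let $x_i$ be largest, $x_j$ smallest, and $d=x_i-x_j$. Subadditivity of $\tanh$ on $[0,\infty)$ and (3) give

$$N\tanh d\le m(x_i)-m(x_j)\le8+6\tanh d,$$

which implies (i). For (ii), use $1-t^2\le\tanh't\le1$ and $|\tanh''t|\le2|t|$ with $|t|\le18/N$. Finally, $b_i>b_j$ gives $m(x_i)-m(x_j)\ge2-54/N>0$. ■

### 4.2. Square Circuits

A *square circuit* has a real parameter $\rho$ and layers of gates. Layer $0$ is a single gate of value $1$. A gate $g$ in a later layer has the value

$$V_g=\sum_{(a,p)}a\,V_p^2.$$

The sum runs over a list of *terms* $(a,p)$, where $a\in\{\pm1,\pm\rho\}$ and $p$ is a gate of the previous layer. Terms may repeat. We require the following.

- A gate has at most 16 terms with coefficient $\pm1$ and at most 8 with coefficient $\pm\rho$.
- A gate is used by at most 32 terms, and the gate in layer $0$ by exactly one.
- The last layer consists of two gates $g_A$ and $g_B$.

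**Lemma 2** *Given $n$ and a program for $P$ of length $L$ and width $W\le n$, one can construct in polynomial time a square circuit with $O(L+\ln n)$ layers of $O(W)$ gates such that, for every $\rho$,*

$$V_{g_A}=U\bigl(1-qP(z)\bigr),\qquad V_{g_B}=U\bigl(1+qP(z)\bigr),\qquad z=\frac{\rho+3-n}{2n}.$$

*Here $U$ and $q$ are positive integers.*

**Proof** First store each register as a numerator and a positive integer denominator. The pairs $(\rho+3-n,2n)$ and $(1,2)$ take $O(\ln n)$ steps to compute. This gives a program for $qP(z)$ with $O(L+\ln n)$ instructions and $O(W)$ registers, all initially $1$. Its instructions have the forms $R_i\leftarrow R_j\circ R_l$ and $R_i\leftarrow\rho R_j$.

Next represent register $i$ of this program as $v_i/u_i$, with all $u_i$ equal, starting from $u_i=v_i=1$. An instruction replaces every $u_i$ by $2u_i^2$, and replaces $v_i$ by $2u_iv_i$ for every register other than its target. The new $v$-coordinate of the target is

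$$2u_jv_j\pm2u_lv_l,\qquad 2v_jv_l,\qquad\text{or}\qquad2\rho u_jv_j.$$

Let the layer before an instruction hold $u_i$, $v_i$ and $u_i+v_i$ for all $i$, and also $v_j+v_l$ if the instruction is a product. Let the last layer hold $u_1-v_1$ and $u_1+v_1$.

Since $2st=(s+t)^2-s^2-t^2$, each new coordinate is a sum of at most six terms, at most three of which involve $\rho$. Each gate is a signed sum of at most two coordinates. A given square occurs in at most five terms of the new coordinates, and each coordinate is used at most four times. So all limits are respected.

The first of these layers holds only the values $1$ and $2$. It is obtained from layer $0$ by $O(\ln W)$ layers that copy the value $1$. ■

### 4.3. From a Circuit to a Season

We describe $H$ by a network. A *node* $v$ stands for two teams $v^+$ and $v^-$, with surpluses $b_v$ and $-b_v$. There are three kinds of connection.

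- An *edge* $uv$ of sign $s=\pm1$ cancels the matches $u^+v^s$ and $u^-v^{-s}$.
- A *link* consists of two parallel edges of opposite signs. From now on, "edge" refers only to edges outside links.
- A *loop* at $v$ cancels the match $v^+v^-$.

Edges and loops add one to the degree of a node, and links add two. We use five kinds of part. Unless stated otherwise, edges are positive and surpluses are zero.

1. A **cell** has a center joined to the roots of three complete binary trees, of heights 5, 4 and 7. Their leaves are, respectively, 32 *ordinary sensors*, 16 *fast sensors* and 128 *outputs*. Sensors have surplus 2. Two sibling sensors are joined to their parent with opposite signs.
2. A **load** has two sensors, of surplus 2, joined with opposite signs to a node that has a loop.
3. A **cap** is a single node with a loop.
4. A **finalist** is a single node with a loop and surplus 4.
5. The **seed** is a path $e_0,\dots,e_{20}$ with loops at $e_1,\dots,e_{19}$. Node $e_0$ has surplus 2, and $e_{20}$ is an output.

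Within its part, each node has degree 3 or 1. A node of degree 1 is a *port*, and every port will receive exactly one link.

Given a square circuit with layers $0,\dots,D$, use the seed for layer $0$ and one cell for every other gate. For each term $(a,p)$ of a gate, link a free sensor of its cell to a free output of the part for $p$. An ordinary sensor whose edge has sign $s$ represents $a=s$. A fast sensor whose edge has sign $s$ represents $a=-s\rho$.

Link one output of the cell of $g_A$ to a finalist, and do the same for $g_B$. The positive teams of these finalists are $A$ and $B$. Link each remaining output to a sensor of a new load. Finally, link each remaining sensor, and $e_0$, to a new cap.

Loads and finalists belong to the layer after that of the output they are linked to. Caps belong to no layer. The node linked to a sensor or finalist is its *source*.

The network uses $O(1)$ teams per gate. If it has at most $n-4$ teams, we bring the total to $n$ by adding disjoint copies of $K_4$ and $K_{3,3}$ to $H$, with zero surpluses.

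**Lemma 3** *The links can be chosen so that $H$ is a union of three disjoint perfect matchings.*

**Proof** Each part is a tree with loops, so its edges and loops can be properly colored with three colors. Give each port the color of its only edge or loop. If linked ports always have equal colors, we can give each link the other two colors. Every color class is then a perfect matching of the teams in the network, and the padding graphs are 3-edge-colorable too.

In a cell, four outputs with a common grandparent show all three colors. So there are at least 32 outputs of each color, which is enough for the links between cells. Every other part can be added with a single link to what has already been built, and we permute its colors to fit. ■

Lemma 1 now supplies a 3-short round robin. Exchanging $v^+$ with $v^-$ for all nodes, while fixing the padding, preserves $H$ and negates the surpluses. By uniqueness, $x_{v^-}=-x_{v^+}$, and the padding teams have $x=0$. Hence $m$ is odd.

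Write $x_v=x_{v^+}$ and

$$\psi(u,p)=\tanh(u-p)+\tanh(u+p)=\frac{2\sinh2u}{\cosh2u+\cosh2p}.$$

Equation (3) becomes

$$m(x_v)-\sum_{\text{edges }uv}\tanh(x_v-s_{uv}x_u)-\sum_{\text{links }uv}\psi(x_v,x_u)-\sum_{\text{loops at }v}\tanh2x_v=b_v.\tag{4}$$

We will use the bounds

$$|\psi(u,p)|\le2|u|,\qquad|\psi(u,p)-2\tanh u|\le p^2.\tag{5}$$

Thus a link passes the square of a source forward, while its backward effect vanishes when the source is zero.

### 4.4. Analysis of the Network

Fix $\lambda\ge0$. Let $X_k$ be the maximum of $|x_o|$ over the outputs $o$ in layer $k$.

**Lemma 4** *Every cap has $x=0$, and $0<X_0\le N^{-20}$.*

**Proof** At a cap, (4) and (5) give $(N-1)|x|\le4|x|$, so $x=0$.

On the seed, downward induction from $j=20$ to $j=1$ gives $(N-6)|x_{e_j}|\le|x_{e_{j-1}}|$. Hence $X_0\le(9/N)(N-6)^{-20}\le N^{-20}$.

If $x_{e_{20}}=0$, the equations at $e_{20},\dots,e_1$ successively force $x_{e_{19}}=\dots=x_{e_0}=0$. The equation at $e_0$ then reads $0=2$, a contradiction. ■

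The next lemma is the main step. Call an output *tracked* if it lies in a layer $k<D$ or is the source of a finalist.

**Lemma 5** *(i) For $1\le k\le D$, we have $X_k\le X_{k-1}^2$. Moreover, $x_A,x_B>0$ and $|x_A-x_B|\le2X_D^2$.*

*(ii) There is a number $\rho$, continuous in $\lambda$, with $N-5\le\rho\le N-3$, and there are gains $G_k$ with $N^{-16}\le|G_k|\le1$, such that every tracked output $o$ of a cell in layer $k$ satisfies*

$$\Bigl|x_o-G_k\sum a\,x_p^2\Bigr|\le X_{k-1}^4.\tag{6}$$

*The sum is over the terms of the cell's gate, and $x_p$ is the value at the source of the sensor for that term.*

**Proof** Define $\beta,\beta'\in I$ by

$$m(\beta)-3\tanh\beta=2,\qquad m(\beta')-2\tanh\beta'-\tanh2\beta'=4.$$

Both left sides are odd functions with derivative in $[N-5,N]$ on $I$. So the roots are unique and continuous in $\lambda$, with $\beta\in[2/N,3/N]$ and $\beta'\in[4/N,5/N]$.

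In layers $1,\dots,D+1$, define the *rest value* of a node to be $\beta$ for a sensor, $\beta'$ for a finalist, and $0$ otherwise. Let $y_v$ be $x_v$ minus its rest value, and let $Y_k$ be the maximum of $|y_v|$ in layer $k$.

(i) Keep the function $m$ fixed. The equations (4) of layer $k$ hold if its nodes are at rest and its sources are zero, whatever the values in layer $k+1$. Indeed, sibling sensors cancel at their parent, and $\psi(0,\cdot)=0$.

Subtract this identity from (4) at a node attaining $Y_k$. By (5),

$$(N-1)Y_k\le6Y_k+X_{k-1}^2.$$

Therefore $Y_k\le X_{k-1}^2$ for $1\le k\le D+1$. Together with $X_k\le Y_k$ and Lemma 4, this proves (i).

(ii) Fix a cell in layer $k$, and put

$$X=X_{k-1},\qquad\tau=\tanh'\beta,\qquad\kappa=\tanh''\beta=-2\tau\tanh\beta.$$

The deviations $y$ are at most $X^2$ in the cell and at most $X^4$ in the next layer. At a sensor $v$ with parent $u$, sign $s$ and source $p$, Taylor expansion of (4) gives

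$$(m'(\beta)-3\tau)\,y_v+s\tau\,y_u=\kappa x_p^2+O(X^4).$$

At an output $o$ with parent $u$, linked to a node of rest value $r\in\{\beta,\beta'\}$, it gives

$$(m'(0)-1-2\tanh'r)\,y_o+y_u=O(X^4).$$

Expanding at the remaining nodes in the same way, we obtain

$$M\boldsymbol y=\boldsymbol f+O(X^4).$$

Here $f_v=\kappa x_p^2$ at a sensor with source $p$, and $f_v=0$ elsewhere. The matrix $M$ is symmetric. Its off-diagonal entries are $s\tau$ on sensor edges, $1$ on the other edges of the cell, and zero otherwise. Its remaining diagonal entries are $m'(0)-1-2\tau$ at parents of sensors and $m'(0)-3$ at all other inner nodes.

All diagonal entries lie in $[N-4,N]$, so diagonal dominance gives $\|M^{-1}\|_\infty\le1/(N-7)$. As $N$ is large,

$$\|\boldsymbol y-M^{-1}\boldsymbol f\|_\infty\le X^4.$$

To compute $M^{-1}\boldsymbol f$, eliminate variables from the leaves toward the center. The pivots

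$$d_v=M_{vv}-\sum_{w\text{ child of }v}M_{vw}^2/d_w$$

lie in $[N-5,N]$. Eliminating $w$ adds $-M_{vw}/d_w$ times its current right side to that of its parent $v$.

In both sensor trees, the pivot depends only on the height $j$ above the leaves. It is given by

$$d_0=m'(\beta)-3\tau,\qquad d_1=m'(0)-1-2\tau-\frac{2\tau^2}{d_0},\qquad d_j=m'(0)-3-\frac2{d_{j-1}}\quad(j\ge2).$$

Set $\rho=d_5$. This number is the same for all cells, is continuous in $\lambda$, and lies in $[N-5,N-3]$.

An ordinary sensor of sign $s$ contributes $s\tau\kappa x_p^2/(d_0\cdots d_5)$ to the right side at the center. A fast sensor is one step closer, so it contributes

$$-\frac{s\tau\kappa x_p^2}{d_0\cdots d_4}=-s\rho\,\frac{\tau\kappa x_p^2}{d_0\cdots d_5}.$$

Sensors linked to caps contribute nothing. Back-substitution through the center and eight nodes of the output tree now gives

$$(M^{-1}\boldsymbol f)_o=G\sum a\,x_p^2,$$

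where $G$ is $\tau\kappa$ divided by a product of 15 pivots. Since $1/N\le|\tau\kappa|\le1$, we have $N^{-16}\le|G|\le1$.

For $k<D$, every output is linked to a sensor, so by symmetry $G$ is the same for all outputs in the layer. For $k=D$, each of the two cells has exactly one output linked to a finalist, and these two outputs have the same $G$. ■

### 4.5. The Main Theorem and Its Consequences

**Theorem 2** *There are absolute constants $C,c>0$ with the following property. Given a program for $P$ of length $L$ and width $W$, and an even $n\ge CW(L+\ln n)$, one can construct in time polynomial in $n$ a 3-short round robin on $n$ teams, with two distinguished teams $A$ and $B$. There is a continuous function $z$ with $|z(\lambda)-\lambda|\le1/n$ such that, for every $\lambda\ge0$:*

*(i) the radius satisfies $K\le e^{18/n}$;*

*(ii) $A$ and $B$ are stronger than all other teams, and $|\ln(\theta_A/\theta_B)|\le n^{-2^{cn}}$;*

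*(iii) $A$ is champion if $P(z(\lambda))\ge1$, and $B$ is champion if $P(z(\lambda))\le-1$.*

**Proof** Take the circuit of Lemma 2, with layers $0,\dots,D_0$. Let $J=\lceil cn\rceil$. Replace its initial gate by a chain of single gates in layers $0,\dots,J$, each the square of the one before. The final values are unchanged, and now $D=J+D_0$.

Choose $c$ small and then $C$ large. Then $J\ge3D_0$ and the network has at most $n-4$ teams. Build the season of Section 4.3, and set

$$z(\lambda)=\frac{\rho+3-n}{2n}$$

with $\rho$ from Lemma 5. Since $\lambda=(N-n)/(2n)$, we have $|z(\lambda)-\lambda|\le1/n$.

Lemma 1 gives (i) and the first part of (ii), because only $A$ and $B$ have surplus 4. Lemmas 4 and 5(i) give

$$X_D\le X_J\le N^{-20\cdot2^J},$$

and the rest of (ii) follows. We prove (iii) in three steps.

*The chain produces a nonzero signal.* We claim that for $k\le J$, every output $o$ in layer $k$ has $|x_o|\ge X_k/2>0$. For $k=0$ this is Lemma 4. If it holds for $k-1$, then (6) gives

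$$|x_o/G_k-x_p^2|\le N^{16}X_{k-1}^4\le4N^{16}X_{k-1}^2\,x_p^2\le x_p^2/3.$$

So all outputs in layer $k$ are nonzero and agree within a factor 2, which proves the claim. Let $\varepsilon$ be the value at the output of layer $J$ that feeds the next cell. Then

$$0<|\varepsilon|\le N^{-20\cdot2^J},\qquad X_J\le2|\varepsilon|.$$

*The later layers follow the circuit.* Define

$$\sigma_0=\varepsilon,\qquad\sigma_k=G_{J+k}\,\sigma_{k-1}^2,\qquad S_k=N^{20\cdot5^k}.$$

Note that $0<|\sigma_k|\le|\varepsilon|$. We claim that for $1\le k\le D_0$, every gate $g$ in layer $J+k$ and every tracked output $o$ of its cell satisfy

$$|V_g|\le S_k,\qquad|x_o/\sigma_k-V_g|\le\varepsilon^2S_k.\tag{7}$$

For $k=0$, (7) holds at the one output that feeds a cell.

For the inductive step, put $S=S_{k-1}\ge N^{20}$. We have $X_{J+k-1}\le2S|\sigma_{k-1}|$, by the bound on $X_J$ if $k=1$ and by (7) otherwise. The absolute values of the coefficients of a gate sum to at most $16+8N\le N^2$. Hence $|V_g|\le N^2S^2\le S_k$. Dividing (6) by $|\sigma_k|$ gives

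$$|x_o/\sigma_k-V_g|\le N^2\cdot3S\cdot\varepsilon^2S+16N^{16}S^4\sigma_{k-1}^2\le\varepsilon^2S^5=\varepsilon^2S_k.$$

This proves (7). Since $2^J\ge5^{D_0}$, the final error is at most $\varepsilon^2S_{D_0}\le N^{-20}$.

*The finalists compare the results.* Let $p_A$ and $p_B$ be the values at their sources. If $P(z(\lambda))\ge1$, then Lemma 2 gives $|V_{g_B}|-|V_{g_A}|=2U\ge2$. By (7), $|p_A|<|p_B|$. The equation of a finalist is

$$m(x)-\tanh2x-\psi(x,p)=4.$$

For positive $x\in I$, the left side increases strictly in both $x$ and $|p|$. Therefore $x_A>x_B$. The case $P(z(\lambda))\le-1$ is symmetric. ■

**Corollary 1** *There is $c'>0$ such that, for all large even $n$, each of the following occurs in some 3-short round robin on $n$ teams.*

*(i) For every integer $0\le\lambda\le2^{c'n}$, the champion is $A$ if $\lambda$ is even and $B$ if $\lambda$ is odd.*

*(ii) The champion alternates between $A$ and $B$ at least $2^{c'n}$ times as $\lambda$ runs over $[0,1]$.*

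*(iii) For every $\lambda\ge0$, we have $0<\ln(\theta_A/\theta_B)\le n^{-2^{c'n}}$.*

**Proof** We give programs of constant width and length $O(k)$. Theorem 2 then applies with $k$ a small constant multiple of $n$.

(i) Let $\hat\pi$ be a dyadic rational with $k+O(1)$ bits and $|\hat\pi-\pi|\le2^{-k}/10$. Put $h=2k+6$ and

$$s=\hat\pi z/2^{h+1},\qquad t_0=1-2s^2,\qquad t_{i+1}=2t_i^2-1.$$

Let $P=2t_h$, which equals $2\cos(2^{h+1}\arcsin s)$ for $|s|\le1$.

Suppose $0\le\lambda\le2^k$ and $|z-\lambda|\le1/n$. Then $|\hat\pi z|\le2^{k+3}$. Using $|\arcsin s-s|\le|s|^3$, the angle differs from $\pi\lambda$ by at most $\frac1{32}+\frac1{10}+\frac4n<\frac\pi3$. Hence $(-1)^\lambda P(z)\ge1$ for integer $\lambda$.

(ii) Put $t_0=4z-1$, $t_{i+1}=4t_i(1-t_i)$ and $P=2t_k-1$. If $t_0=\sin^2\phi$, then $t_k=\sin^2(2^k\phi)$. So $P$ alternates between $-1$ and $1$ at $2^k+1$ points of $[\frac14,\frac12]$. The function $z(\lambda)$ is continuous with $z(0)<\frac14$ and $z(1)>\frac12$, so its first visits to these points occur in order.

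(iii) Take $P=1$. ■

**Corollary 2** *For every fixed rational $\lambda\ge0$, deciding whether $\theta_i(\lambda)>\theta_j(\lambda)$ is PosSLP-complete. This remains true for 3-short round robins in which one of $i$ and $j$ is the champion.*

**Proof** Given a program for an integer $a$, apply Theorem 2 to the constant polynomial $2a-1$. The reverse reduction is Theorem 1(iii). ■

The last corollary is in the spirit of the NP-hardness of detecting real roots of programs (Perrucci and Sabia, 2007). We give a direct reduction, which has the margin that Theorem 2 needs.

**Corollary 3** *For 3-short round robins, it is NP-hard to decide whether a given team is champion for some $\lambda\in[0,1]$, or for some $\lambda\ge0$. It is coNP-hard to decide whether the same team is champion for all $\lambda\ge0$.*

**Proof** Take a 3-CNF formula with $k$ variables and $h\ge1$ clauses. Put $t_1=4z-1$ and $t_{i+1}=f(t_i)$, where $f(t)=32h\,t(1-t)$. Associate $\ell=1-t_i$ with a positive literal of variable $i$, and $\ell=t_i$ with a negative one. Let

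$$Q=\sum_{\text{clauses}}\ \prod_{\text{literals}}\ell^2,\qquad P=2-192\,Q.$$

Suppose the formula is unsatisfiable. For any real $z$, call variable $i$ true if $t_i\ge\frac12$. Some clause is violated, and it contributes at least $1/64$ to $Q$. So $P\le-1$ everywhere, and $B$ is always champion.

Suppose the formula is satisfiable, and let $\eta=1/(16h)$. The images under $f$ of $[0,\eta]$ and $[1-\eta,1]$ both contain $[0,1]$. Choosing preimages backward from $t_k$, we find $z\in[\frac14,\frac12]$ for which each $t_i$ lies in $[0,1]$ within $\eta$ of the $i$th bit of a satisfying assignment. At this point $Q\le h\eta^2\le1/256$, so $P\ge1$. By continuity of $z(\lambda)$, team $A$ is champion for some $\lambda\in[0,1]$.

Finally, $Q$ is a nonconstant nonnegative polynomial. So in both cases $B$ is champion for all large $\lambda$, which gives the last assertion. ■

## 5. Discussion

**Virtual Matches vs Other Regularization Paths** Exponentially complex paths are known for support vector machines (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). Those examples are piecewise linear and use carefully scaled real data. Here the data are single wins and losses, and the objective is smooth. By Lemma 1(i), its Hessian at the optimum has condition number $1+O(1/n)$ on the subspace $\sum x_i=0$. The dependence of a ranking on a tuning parameter has also been studied for PageRank (Bressan and Peserico, 2010).

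**The Role of Nonlinearity** Replacing $\tanh t$ by $t$ in (2) gives the generalized row sum of Chebotarev (1994), up to parametrization. By Cramer's rule, two teams then change order at most $n-1$ times, and the ranking at a rational $\lambda$ is computable in polynomial time. In our seasons every argument of $\tanh$ is $O(1/n)$, so the two methods give nearly equal ratings. Their rankings nevertheless behave very differently.

**Virtual Matches on Played Pairs Only** Yan (2014) proposed adding virtual matches only between teams that have met, and conjectured that the ranking is then independent of $\lambda$. This fails already for three teams. Let $A$ and $B$ play only against a third team, with records 3–1 and 6–3. Their strengths relative to that team are $(3+\lambda)/(1+\lambda)$ and $(6+\lambda)/(3+\lambda)$, which cross at $\lambda=3$.

**Ranking vs Predicting an Unfinished Season** Baumeister and Hogrebe (2021) show that predicting the winner of a round robin is hard when three rounds remain. Their problem ranges over the outcomes of the unplayed matches. In Corollary 2 there are no unknown outcomes, and the task is only to evaluate a standard estimator.

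**Exact vs Approximate Ranking** Our results concern the exact order. The strengths can be approximated to polynomially many bits in polynomial time, and the margins in Theorem 2 are far below any statistical significance. The constant $c$ is also very small. Corollary 1(iii) shows that exponentially many bits of the strengths may be needed to name the champion. Corollary 2 shows that no method always names it in polynomial time, unless PosSLP is in P.

## 6. Conclusion

With three rounds cancelled, a Bradley-Terry ranking can run an arbitrary arithmetic program on the number of virtual matches. The largest possible number of order changes between two teams lies between $2^{\Omega(n)}$ and $2^{O(n\ln n)}$, and exact comparison of two teams is PosSLP-complete.

Two questions remain. The first is whether the factor $\ln n$ in the exponent is needed. The second is what happens with exactly two cancelled rounds. There $H$ is a union of even cycles, and neither Proposition 1 nor our cells apply.

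## Appendix

### Proof of Theorem 1

Normalize $\theta_j=1$. Define

$$F_k=\sum_{l\ne k}\Bigl((w_{kl}+w_{lk}+2\lambda)\frac{\theta_k}{\theta_k+\theta_l}-w_{kl}-\lambda\Bigr),\qquad E_k=F_k\prod_{l\ne k}(\theta_k+\theta_l).$$

Each $E_k$ is an integer polynomial of degree at most $n$ in $(\lambda,\boldsymbol\theta)$. For $\lambda\ge0$, the only positive common zero with $\theta_j=1$ is $\boldsymbol\theta(\lambda)$. Assumption 1 implies $T\ge n\ge2$.

(i) A subset of $\mathbb R^s$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{s-1}$ connected components (Milnor, 1964). Apply this with $s=2n+2$ and $d=\max\{n,3\}$ to the system

$$E_k=0,\quad\theta_k\xi_k^2=1\quad(k\in[n]),\qquad\lambda=\xi_0^2,\qquad\theta_i=\theta_j=1.$$

The projection of its solution set to the $\lambda$-axis is the set of $\lambda\ge0$ at which $i$ and $j$ tie. That set therefore has at most $n^{O(n)}$ components. Each change of order requires a component of its own.

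(ii) We use Theorem 1 of Jeronimo et al. (2013) in the following form. Let a subset of $\mathbb R^n$, $n\ge2$, be defined by $s$ polynomial equations, and let $g$ be a further polynomial. Suppose all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $h$. Then the minimum of $g$ on a compact connected component is either zero or has absolute value at least

$$\bigl(16\max\{h,2n+2s\}\,d^n\bigr)^{-n2^nd^n}.$$

For $\lambda=0$, the point $\boldsymbol\theta(0)$ is an isolated solution of $E_1=\dots=E_n=0$ and $\theta_j=1$. So it is a compact component. Take $g=\theta_i-1$, $s=n+1$, $d\in\{n,n+1\}$ and $h=2^{n+1}T$.

(iii) Let $\lambda=0$ and $R=2T^n$, and regard $F=(F_k)_{k\ne j}$ as a function on the box $[1/R,R]^{n-1}$. Lemma 1 of Matsumoto et al. (2015) gives $K\le T^{n-1}$. So the box contains the ball of radius $1/R$ around $\boldsymbol\theta(0)$.

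In the coordinates $\ln\theta_k$, the objective (1) has gradient $F$. Its Hessian $\mathcal L$ is a Laplacian with row and column $j$ deleted. The underlying graph is connected, and on the box its edge weights are at least $1/(4R^2)$. Cauchy-Schwarz along paths to $j$ gives

$$\mathcal L\succeq\frac1{4R^2n^2}\,\mathrm{Id}.$$

The Jacobian of $F$ in $\boldsymbol\theta$ is $\mathcal L\,\mathrm{diag}(\boldsymbol\theta)^{-1}$, and the second derivatives of $F$ are $O(TR^2)$. Hence some explicit $\Gamma=T^{O(n)}$, with $\Gamma\ge R$, bounds both the norm of the inverse Jacobian and the Lipschitz constant of the Jacobian on the box. The errors of Newton's method then satisfy $e_{t+1}\le\Gamma^2e_t^2$. If $e_0\le1/(2\Gamma^2)$, the iterates stay in the box and $e_t\le2^{-2^t}$.

On the box, the objective is $T^{-O(n)}$-strongly convex in logarithmic coordinates. So the ellipsoid method (Grötschel et al., 1988) finds a rational starting point with $e_0\le1/(2\Gamma^2)$ in time polynomial in $n$ and $\ln T$.

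Choose a polynomially bounded $t\ge1$ such that $\delta=2^{-2^t}$ is below the bound in (ii). After $t+2$ Newton steps, the iterate $\hat{\boldsymbol\theta}$ has error less than $\delta/4$. Therefore

$$\theta_i(0)>1\iff\hat\theta_i-1-\delta/2>0.$$

The number on the right is computed from $1$ by polynomially many arithmetic operations. Indeed, $\delta$ comes from repeated squaring, and each Newton step uses Gaussian elimination on the positive definite matrix $\mathcal L$, which needs no pivoting. Keeping numerators and denominators separately removes the divisions. The product of the final numerator and denominator is the required instance of PosSLP. ■
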